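\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\SX}{\mathcal X}
\newcommand{\SU}{\mathcal U}
\newcommand{\SM}{\mathcal M}
\newcommand{\SK}{\mathcal K}
\newcommand{\SC}{\mathcal C}
\newcommand{\SR}{\mathcal R}
\newcommand{\SL}{\mathcal L}
\newcommand{\SY}{\mathcal Y}
\newcommand{\SZ}{\mathcal Z}
\newcommand{\Xf}{\mathcal X_{\rm f}}
\newcommand{\Bf}{\mathcal B_{\rm f}}
\newcommand{\Acl}{A_{\rm cl}}
\newcommand{\bc}{\mathbf c}
\newcommand{\exmark}{\hfill$\diamond$}

\title{Iterative State- and Control-Dependent MPC without a Descent Hypothesis:\\ Local Stability for Nonlinear Plants and Semiglobal Stability for Linear Plants with Symmetric Saturation}
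\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves stability of iterative state- and control-dependent model predictive control (iSCD-MPC) under early termination. The existing theorem assumes that every returned sequence is feasible for the nonlinear problem and costs no more than the warm start. For positive-definite weightings, we remove both assumptions in two settings. For nonlinear plants whose coefficients are continuous and stabilizable at the origin, the unmodified algorithm is locally exponentially stable with any number of iterations. Under controllability, the neighborhood and the decay estimate are also independent of the horizon. We then consider stabilizable linear plants with symmetric input saturation and no other constraints, a full-column-rank input matrix, and a diagonal control weighting. Here the iteration is a dual ascent method. It converges geometrically from every state and every initial guess, and for hard saturation its saturated limit is the exact global minimizer. A sufficiently long horizon, large iteration cap, and small tolerance stabilize any compact subset of the null-controllable region, with cap and tolerance independent of the horizon. This proves the symmetric case of a conjecture of Kamaldar and Bernstein on chains of integrators. With asymmetric limits the iteration can fail to converge, and we recover the guarantees for a centered variant.
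\end{abstract}

\noindent\textbf{Keywords:} nonlinear model predictive control, state- and control-dependent coefficients, suboptimal MPC, input saturation, semiglobal stabilization

\section{Introduction}\label{sec:intro}

Nonlinear model predictive control (MPC) calls for the solution of a nonconvex program in every sampling interval \cite{rawlings}. An implementation performs only finitely many iterations of a numerical method, so the stability of the plant depends on that method. One family of methods factors the dynamics into pseudo-linear form, freezes the coefficients along the last prediction, solves the resulting quadratic program (QP), and repeats. It appears as quasi-linear-parameter-varying MPC \cite{cisneros} and as iterative state- and control-dependent MPC (iSCD-MPC) \cite{kb,kamaldar}.

The convergence theory that we know for these iterations is local. Hespe and Werner \cite{hespe} treat them as inexact Newton-type methods and show that their fixed points are generally suboptimal. Floch et al.\ \cite{floch} recover sequential quadratic programming by moving the anchor points of the factorization, which reintroduces Jacobians. Closed-loop results for truncated solvers rely on feasibility and cost descent \cite{scokaert}, or on a contracting solver initialized near the solution \cite{diehl,liao,zanelli}. Simulations suggest that more is true. Kamaldar and Bernstein \cite{kb} represent an input saturation $\sigma(u)$ by the coefficient $\sigma(u)/u$ and observe reliable convergence far from the origin. They ask for the mechanism, and they conjecture that iSCD-MPC with a sufficiently long horizon semiglobally stabilizes chains of integrators of any length and with any zeros.

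The closest analysis is that of Kamaldar \cite{kamaldar}. It proves contraction for small states and inactive constraints, with constants that depend on the horizon \cite[Prop.~2]{kamaldar}, and it bounds the first-order optimality residual of the fixed point \cite[Prop.~5]{kamaldar}. Its stability theorem for the implemented algorithm \cite[Thm.~3]{kamaldar} has two hypotheses on the output of the solver: the returned sequence is feasible for the nonlinear problem with terminal constraint, and it costs no more than the warm start. The paper proposes to enforce them by an acceptance test and constraint tightening. Without these modifications, the feasibility hypothesis can fail at states that are exponentially small in the horizon (Example~\ref{ex:tanh}).

The primary contribution of the present paper is a stability theory that needs neither hypothesis. It has four parts, and all weightings are positive definite throughout.

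First, for general nonlinear plants with state and control constraints, we prove local recursive feasibility and exponential stability for any number of iterations, including one QP per step (Theorem~\ref{thm:local}). The coefficients need only be continuous and stabilizable at the origin. If they are controllable there, then all constants are independent of the horizon.

Second, for stabilizable linear plants with symmetric saturation, full-column-rank input matrix, and diagonal control weighting, we show that each iteration increases a dual function (Proposition~\ref{prop:ascent}). The saturated iterates therefore converge from every initial guess, even with active convex state constraints, under a Slater condition. For hard saturation their limit has zero optimality gap. Without state constraints the convergence is geometric, at a rate that is independent of the horizon for bounded initial guesses and compact subsets of the null-controllable region (Theorem~\ref{thm:global}).

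Third, for the same plants without state constraints, a long horizon and sufficiently many iterations give exponential stability on any compact subset of the null-controllable region (Theorem~\ref{thm:semiglobal}). No controller stabilizes a state outside that region. The conclusion persists under small nonlinear perturbations of the coefficients (Corollary~\ref{cor:perturb}), and it proves the conjecture of \cite{kb} for symmetric saturation (Corollary~\ref{cor:chain}).

Fourth, we show that two of the restrictions are needed. Horizon independence can fail under stabilizability alone (Example~\ref{ex:stab}), and global convergence can fail under asymmetric saturation (Example~\ref{ex:cycle}). Theorems~\ref{thm:global} and \ref{thm:semiglobal} cover asymmetric limits through a centered variant of the QP. The example that motivated the conjecture has asymmetric limits, and we do not settle the conjecture for the uncentered algorithm in that case.

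Several ingredients have precedents. For hard saturation, the iteration turns out to be a multiplicative reweighting in the tradition of Lawson \cite{lawson}. It is a clipped analogue of the exponent-one multiplicative algorithm for optimal designs, which Yu \cite{yu} proves to be monotone and which can oscillate. A global linear rate for a different reweighted least-squares method appears in \cite{kummerle}. Stabilization of large sets by \emph{exactly solved} MPC without terminal constraints is known \cite{grimm,boccia}, and the first step in the proof of Theorem~\ref{thm:semiglobal} adapts that argument. The data of Example~\ref{ex:cycle} come from a cycling example for active-set methods \cite{curtis}.

Sections~\ref{sec:notation} and \ref{sec:problem} give the notation and the problem. Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory} contains the analysis, Section~\ref{sec:examples} presents three analytical examples, and Section~\ref{sec:conclusions} concludes.

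\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|x\|_S^2\triangleq x^\top Sx$, and $x_{(s)}$ for the $s$th component of $x$. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders. A control sequence is stacked as $U=(U_{[1]},\ldots,U_{[N]})\in\RR^{mN}$, where $U_{[j]}\in\RR^m$ is its $j$th block. The index $a$ runs over the $mN$ scalar entries of a stacked vector. A scalar function attached to an input channel acts on the entries belonging to that channel, and we often omit the channel index. The letter $C$ denotes a positive constant that may change between occurrences.

\section{Problem Formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k),\qquad f(x,u)=A(x,u)x+B(x,u)u,
\end{equation}
where $x_k\in\RR^n$ and $u_k\in\RR^m$. As in \cite{kamaldar}, the control $u_{k+1}$ is computed at step $k$. The prediction at step $k$ therefore starts from the \emph{anchor} $x_{k+1}=f(x_k,u_k)$, and we study the extended state $z_k\triangleq(x_k,u_k)$, with $z_0$ given.

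Let $\ell\ge2$ be the horizon, let $N\triangleq\ell-1$, and fix $Q,R,P\succ0$. The \emph{rollout} of $U\in\RR^{mN}$ from an anchor $\xi$ is given by $\hat x_1=\xi$ and $\hat x_{j+1}=f(\hat x_j,U_{[j]})$. Its cost is
\begin{equation}\label{eq:cost}
J(\xi,U)\triangleq\|\hat x_\ell\|_P^2+\sum_{j=1}^N\big(\|\hat x_j\|_Q^2+\|U_{[j]}\|_R^2\big).
\end{equation}
The state constraints are $\hat x_1,\ldots,\hat x_\ell\in\SX$ and $\hat x_\ell\in\Xf$, and the control constraints are $U_{[j]}\in\SU$. Each of these sets may be the whole space. The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $A$ and $B$ are continuous at the origin, and $(A_0,B_0)\triangleq(A(0,0),B(0,0))$ is stabilizable.
\item\label{A2} $\SX$, $\Xf$, and $\SU$ are closed and convex, and each contains the origin in its interior.
\end{enumerate}
Let $\bar P$ be the stabilizing solution of the discrete algebraic Riccati equation for $(A_0,B_0,Q,R)$. With $K\triangleq-(R+B_0^\top\bar PB_0)^{-1}B_0^\top\bar PA_0$ and $\Acl\triangleq A_0+B_0K$,
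\begin{equation}\label{eq:dare}
\bar P=Q+K^\top RK+\Acl^\top\bar P\Acl .
\end{equation}
The terminal weighting in \cite{kamaldar} is $P=2\bar P$. The objective is to establish, for some $\lambda\in(0,1)$, the estimate
\begin{equation}\label{eq:exp}
\|z_k\|\le C\lambda^k\|z_0\|,\qquad k\ge0.
\end{equation}

\section{iSCD-MPC Algorithm}\label{sec:algorithm}

\subsection{Iterative QP}

Given $\xi$ and $U$, let $A_j\triangleq A(\hat x_j,U_{[j]})$ and $B_j\triangleq B(\hat x_j,U_{[j]})$ along the rollout of $U$. Let $\SM(\xi,U)$ be the unique minimizer $(\mu_1,\ldots,\mu_N)$ of
\begin{equation}\label{eq:QP}
\|\xi_\ell\|_P^2+\sum_{j=1}^N\big(\|\xi_j\|_Q^2+\|\mu_j\|_R^2\big),\qquad \xi_1=\xi,\quad \xi_{j+1}=A_j\xi_j+B_j\mu_j,
\end{equation}
subject to $\xi_j\in\SX$, $\xi_\ell\in\Xf$, and $\mu_j\in\SU$, whenever these constraints are feasible. At step $k$, the algorithm computes
\[
U_{k|i}=\SM(x_{k+1},U_{k|i-1}),\qquad i\in\{2,\ldots,\rho_k\},
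\]
and $u_{k+1}$ is the first block of $U_{k|\rho_k}$. Thus $\rho_k=2$ corresponds to one QP. Under the \emph{standard stopping rule} with cap $\rho$ and tolerance $\varepsilon$, the count $\rho_k$ is the first $i\ge2$ such that $i=\rho$ or $\|U_{k|i}-U_{k|i-1}\|<\varepsilon$.

\subsection{Warm Starting}

Every block of $U_{0|1}$ equals $u_0$. For $k\ge1$, the first $N-1$ blocks of $U_{k|1}$ are the last $N-1$ blocks of $U_{k-1|\rho_{k-1}}$, and the last block is $K\hat x_N$, evaluated along the rollout from $x_{k+1}$ \cite{kamaldar}. All results below hold, with the same proofs, if the previous last block is repeated instead, as in \cite{kb}.

\subsection{Saturation as a Coefficient}\label{sec:sat}

The nonlocal results concern the plant
\begin{equation}\label{eq:satplant}
f(x,u)=A_0x+B_0\sigma(u),\qquad \sigma(u)_{(s)}=\sigma_s(u_{(s)}).
\end{equation}
We call $u$ the command and $\sigma(u)$ the \emph{delivered input}. For this plant we use the following assumption.
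\begin{enumerate}[label=(A\arabic*),start=3]
\item\label{A3} $B_0$ has full column rank, $R$ is diagonal, $\SU=\RR^m$, and each $\sigma_s$ is of one of two types.
\begin{itemize}
\item \emph{Odd:} $\sigma_s$ is odd, continuous, and nondecreasing, $\sigma_s(u)/u$ is nonincreasing on $(0,\infty)$, and $\sigma_s$ is continuously differentiable near $0$ with $\sigma_s'(0)=1$. Its center is $c_s\triangleq0$.
\item \emph{Hard:} $\sigma_s(u)=\max\{\underline u_s,\min\{u,\overline u_s\}\}$, where $\underline u_s<0<\overline u_s$. Its center is $c_s\triangleq(\underline u_s+\overline u_s)/2$.
\end{itemize}
\end{enumerate}
The saturation is \emph{symmetric} if $c\triangleq(c_1,\ldots,c_m)=0$. Examples are $\tanh$ and hard saturation with $\underline u_s=-\overline u_s$. Define
\[
\tau_s(t)\triangleq\sigma_s(c_s+t)-c_s,\qquad d_s(t)\triangleq\tau_s(t)/t,\qquad D(u)\triangleq{\rm diag}\big(d_s(u_{(s)}-c_s)\big),
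\]
where $d_s(0)\triangleq1$. For both types, $\tau_s$ is of the odd type, $0<d_s\le1$, and $\sigma(u)=c+D(u)(u-c)$.

For symmetric saturation, the algorithm is \eqref{eq:QP} with $A_j=A_0$ and $B_j=B_0D_j$, where $D_j\triangleq D(U_{[j]})$, exactly as in \cite{kamaldar}. For general $c$ we use the \emph{centered QP}, in which the dynamics and the control cost in \eqref{eq:QP} are replaced by
\begin{equation}\label{eq:centered}
\xi_{j+1}=A_0\xi_j+B_0v_j\quad\mbox{and}\quad \|v_j\|_R^2+\|\mu_j-c\|^2_{R(I-D_j^2)},\qquad v_j\triangleq c+D_j(\mu_j-c).
\end{equation}
This is again a linear-quadratic problem that involves no derivatives. It coincides with \eqref{eq:QP} if $c=0$, and also if $U$ saturates no channel with $c_s\ne0$. Factoring about a nonzero point is familiar \cite{floch}; the control cost in \eqref{eq:centered} is chosen so that Proposition~\ref{prop:ascent} holds. Under \ref{A3}, $\SM$ refers to the centered QP.

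\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:local} treats the general plant \eqref{eq:plant}. The remaining subsections treat \eqref{eq:satplant} and its perturbations.

\subsection{Local Stability for Every Iteration Count}\label{sec:local}

A long rollout of an unstable plant may leave every neighborhood of the origin, so the late coefficients in \eqref{eq:QP} are not under our control. The first result shows that they have little effect on the applied control. Call a pair $(A',B')$ \emph{$\eta$-close} if $\|[A'-A_0\ \ B'-B_0]\|\le\eta$.

\begin{lemma}\label{lem:riccati}
There exist an integer $M\ge1$, numbers $\eta,C_0>0$, and $\lambda\in(0,1)$ with the following property. Let $\ell\ge2$, and assume that $\ell>M$ or $P=2\bar P$. Then there is a matrix $S$, depending on $\ell$ and satisfying $\bar P\preceq S\preceq2\bar P$, such that, whenever
\begin{enumerate}[label=({\it\alph*})]
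\item all pairs $(A_j,B_j)$ are $\eta$-close, or
\item $(A_0,B_0)$ is controllable and the pairs with $j\le\min\{M,N\}$ are $\eta$-close,
\end{enumerate}
the unconstrained minimum of \eqref{eq:QP} is at most $C_0\|\xi\|^2$, and the minimizer satisfies
\begin{equation}\label{eq:onestep}
\|A'\xi+B'\mu_1\|_S\le\lambda\|\xi\|_S\quad\mbox{for every $\eta$-close pair }(A',B').
\end{equation}
\end{lemma}

\begin{proof}
For $S\succeq0$, define $G_{A,B}(S)\triangleq-(R+B^\top SB)^{-1}B^\top SA$. Let $\SR_{A,B}(S)$ be the value of
\[
Q+G^\top RG+(A+BG)^\top S(A+BG)
\]
at $G=G_{A,B}(S)$, which is its minimum over $G$ in the semidefinite order. Both maps are continuous in $(A,B,S)$, and $\SR_{A,B}$ is monotone in $S$. Write $\SR_0\triangleq\SR_{A_0,B_0}$. With $S_\ell=P$ and $S_j=\SR_{A_j,B_j}(S_{j+1})$, the unconstrained minimum is $\|\xi\|_{S_1}^2$, and $\mu_1=G_{A_1,B_1}(S_2)\xi$.

The set
\[
\mathcal S\triangleq\{S\colon\bar P\preceq S\preceq2\bar P,\ \SR_0(S)\preceq S\}
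\]
is compact and invariant under $\SR_0$, and \eqref{eq:dare} shows that it contains $\bar P$ and $2\bar P$. For $S\in\mathcal S$, the matrix $E\triangleq A_0+B_0G_{A_0,B_0}(S)$ satisfies $E^\top SE\preceq S-Q\preceq(1-2\theta)S$, where $\theta\triangleq\lambda_{\min}(Q)/(4\|\bar P\|)$. Let $\lambda\triangleq\sqrt{1-\theta}$. By uniform continuity, there is $\eta_0>0$ such that \eqref{eq:onestep} holds and $S_1$ is uniformly bounded whenever $\eta\le\eta_0$, $S\in\mathcal S$, and $\|S_2-S\|\le\eta_0$. It remains to secure the last inequality.

We first bound the Riccati iterates. Suppose that $(A_0,B_0)$ is controllable. For small $\eta$, the reachability matrix of any $n$ consecutive $\eta$-close pairs has a uniformly bounded right inverse. These pairs therefore steer any $x$ to zero at cost at most $\bar s\|x\|^2$, for some $\bar s$, and zero controls incur no further cost. Hence $S_j\preceq\bar sI$ whenever $j+n-1\le N$ and the pairs $j,\ldots,j+n-1$ are $\eta$-close, regardless of the later pairs and of $P$.

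If $(A_0,B_0)$ is not controllable, then only ({\it a}) can hold. Choose $p\ge2$ with $P\preceq p\bar P$. Taking $G=K$ gives $\SR_0(p\bar P)\preceq p\bar P-Q$. For small $\eta$, every $\eta$-close pair thus satisfies $\SR_{A,B}(p\bar P)\preceq p\bar P$, and so $S_j\preceq\bar sI$ for all $j$, where now $\bar s\triangleq p\|\bar P\|$.

Since $(A_0,B_0)$ is stabilizable and $Q\succ0$, the iterates $\SR_0^j(S')$ converge to $\bar P$ for every $S'\succeq0$ \cite[Chap.~4]{anderson}. By monotonicity, the convergence is uniform on $0\preceq S'\preceq\bar sI$. Choose $j_0$ such that $\|\SR_0^{j_0}(S')-\bar P\|\le\eta_0/2$ on that set, and let $M\triangleq j_0+n+1$. If $\ell>M$, then $S_{j_0+2}\preceq\bar sI$, and $S_2$ is obtained from $S_{j_0+2}$ by $j_0$ Riccati maps with $\eta$-close pairs. For small $\eta$, uniform continuity gives $\|S_2-S\|\le\eta_0$ with $S\triangleq\bar P$. For the finitely many horizons $\ell\le M$, where $P=2\bar P$, continuity gives the same inequality with $S\triangleq\SR_0^{\ell-2}(2\bar P)\in\mathcal S$.
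\end{proof}

Call a horizon \emph{admissible} if $\ell>M$ or $P=2\bar P$. With the terminal weighting of \cite{kamaldar}, every horizon is admissible.

\begin{theorem}\label{thm:local}
Consider \eqref{eq:plant} controlled by iSCD-MPC, and assume that \ref{A1} and \ref{A2} hold and that $(A_0,B_0)$ is controllable. Then there exist $\delta,C>0$ and $\lambda\in(0,1)$ such that, for every admissible horizon, every choice of iteration counts $\rho_k\ge2$, and all $\|z_0\|\le\delta$, the following statements hold:
\begin{enumerate}[label=({\it\roman*})]
\item Every QP is feasible, and $x_k\in\SX$ and $u_k\in\SU$ for all $k\ge0$.
\item The estimate \eqref{eq:exp} holds.
\end{enumerate}
If $(A_0,B_0)$ is only stabilizable, then the same is true with $\delta$ depending on $\ell$.
\end{theorem}

\begin{proof}
Choose $r>0$ such that the ball $\|(x,u)\|\le r$ lies in $\SX\times\SU$ and $(A(x,u),B(x,u))$ is $\eta$-close on it. On this ball, $\|f(x,u)\|\le(\|[A_0\ B_0]\|+\eta)\|(x,u)\|$. Let $M'\triangleq\min\{M,N\}$ in the controllable case and $M'\triangleq N$ otherwise.

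For $\delta_1>0$, call $(\xi,U)$ \emph{small} if $\|\xi\|\le\delta_1$ and each block $U_{[j]}$ either has norm at most $\delta_1$ or equals $K\hat x_j$. By induction on $j$, we can choose $\delta_1$ so that every small pair satisfies $\|(\hat x_j,U_{[j]})\|\le r$ for $j\le M'$. In the controllable case $M'\le M$, so $\delta_1$ is independent of $\ell$.

Lemma~\ref{lem:riccati} applies to the QP generated by a small pair. Since $Q,R,P\succ0$, its unconstrained minimizer satisfies $\|\xi_j\|\le C_1\|\xi\|$ and $\|\mu_j\|\le C_1\|\xi\|$ at \emph{every} stage, with $C_1$ independent of $\ell$. Choose $\delta_2\in(0,\delta_1]$ such that $C_1\delta_2\le\delta_1$ and the balls of radius $C_1\delta_2$ lie in $\SX\cap\Xf$ and $\SU$. If $(\xi,U)$ is small and $\|\xi\|\le\delta_2$, then the unconstrained minimizer is feasible, it equals $\SM(\xi,U)$, and $(\xi,\SM(\xi,U))$ is small.

Suppose that $(x_{k+1},U_{k|1})$ is small and $\|x_{k+1}\|_S\le\delta_2\lambda_{\min}(\bar P)^{1/2}$. Then $\|x_{k+1}\|\le\delta_2$, so every pair $(x_{k+1},U_{k|i})$ is defined and small. In particular, $\|z_{k+1}\|\le r$. Applying \eqref{eq:onestep} to the last QP, with $(A',B')=(A(z_{k+1}),B(z_{k+1}))$, gives
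\begin{equation}\label{eq:decay}
\|x_{k+2}\|_S\le\lambda\|x_{k+1}\|_S,\qquad \|u_{k+1}\|\le C_1\|x_{k+1}\|.
\end{equation}
Hence $\|x_{k+2}\|\le\delta_2$, and the warm start makes $(x_{k+2},U_{k+1|1})$ small. The supposition therefore holds at step $k+1$. It holds at $k=0$ if $\delta$ is a sufficiently small multiple of $\delta_2$. Both statements now follow from \eqref{eq:decay} and $\bar P\preceq S\preceq2\bar P$.
\end{proof}

\begin{remark}
In the controllable case with $\ell>M$, the two proofs use only a positive lower bound on the terminal weighting. Theorem~\ref{thm:local} then holds for any uniformly positive-definite sequence of weightings $P_k$. This includes the online Riccati update in \cite[Algorithm~1]{kamaldar}, which satisfies $P_k\succeq Q$ for $k\ge1$ and is not covered by the stability theorems there.
\end{remark}

\subsection{Dual Ascent}\label{sec:dual}

We now assume \ref{A3}. Rescaling the inputs by $R^{1/2}$ preserves \ref{A3} and the iteration, and it changes norms by factors independent of $\ell$. In the proofs we therefore take $R=I$. For each channel, define
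\begin{gather*}
w(t)\triangleq d(t)^{-2},\qquad \pi(t)\triangleq\int_0^{|t|}(w(s)-1)\,{\rm d}\big(\tau(s)^2\big),\\
\beta(t,\hat t)\triangleq\pi(\hat t)-\pi(t)-(w(t)-1)\big(\tau(\hat t)^2-\tau(t)^2\big)=\int_{|t|}^{|\hat t|}(w(s)-w(t))\,{\rm d}\big(\tau(s)^2\big).
\end{gather*}
The functions $w\ge1$ and $\tau^2$ are continuous, even, and nondecreasing in $|t|$. For hard saturation, $\tau^2$ is constant where $w>1$, and so $\pi\equiv0$.

\begin{lemma}\label{lem:scalar}
For each channel, $\tau$ is $1$-Lipschitz, $\beta\ge0$, and the following statements hold:
\begin{enumerate}[label=({\it\roman*})]
\item\label{s1} If $|\hat t|\le\bar t\le|t|$, then $\beta(t,\hat t)\ge(w(t)-w(\bar t))(\tau(\bar t)^2-\tau(\hat t)^2)$.
\item\label{s2} If $w(t),w(t')\le\bar w$, then $|w(t)-w(t')|\,|t'|\le2\bar w^{3/2}|t-t'|$ and $\beta(t,t')\le4\bar w^{3/2}|t-t'|^2$.
\item\label{s3} There is $C$ such that, for all $u\in\RR$ and $t=u-c_s$,
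\[
0\le\pi(t)\le(w(t)-1)\tau(t)^2\le Cu^2,\qquad (w(t)-1)c_s^2\le Cu^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t\le t'$, we have $0\le\tau(t')-\tau(t)\le d(t)(t'-t)$, so $\tau$ is $1$-Lipschitz. The integral formula and monotonicity give $\beta\ge0$ and \ref{s1}.

For \ref{s2}, note that
\[
(d(t)-d(t'))t'=d(t)(t'-t)-(\tau(t')-\tau(t)).
\]
Both $d(t)(t'-t)$ and $\tau(t')-\tau(t)$ lie between $0$ and $t'-t$, so the left side has magnitude at most $|t-t'|$. The first bound follows because $|w(t)-w(t')|\le2\bar w^{3/2}|d(t)-d(t')|$. The second follows from the first and from $\beta(t,t')\le|w(t)-w(t')|(|t|+|t'|)|t-t'|$.

In \ref{s3}, the bound on $\pi$ follows from monotonicity, and $(w(t)-1)\tau(t)^2=t^2-\tau(t)^2$. The remaining bounds are immediate if $c_s=0$. For a hard channel, their left sides vanish near $u=0$ and grow at most quadratically.
\end{proof}

Fix an anchor $\xi$, let $\bc\triangleq(c,\ldots,c)\in\RR^{mN}$, and represent a command sequence by $T\triangleq U-\bc$, with entries $t_a$. Then $\sigma(U)=\bc+\tau(T)$. Let $F(y)$ be the cost \eqref{eq:cost} of the linear plant $(A_0,B_0)$ driven by $\bc+y$, and let $\SY$ be the closed convex set of $y$ for which its trajectory satisfies the state constraints. Then
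\[
F(y)=y^\top(H+I)y-2b^\top y+F(0),
\]
where $y^\top Hy$ is the state cost of the response $\chi_1=0$, $\chi_{j+1}=A_0\chi_j+B_0y_{[j]}$. Since $\|B_0y_{[j]}\|\le\|\chi_{j+1}\|+\|A_0\|\|\chi_j\|$,
\begin{equation}\label{eq:h}
H\succeq hI,\qquad h\triangleq\frac{\min\{\lambda_{\min}(Q),\lambda_{\min}(P)\}\,\lambda_{\min}(B_0^\top B_0)}{(1+\|A_0\|)^2}>0.
\end{equation}
Define the primal cost, the Lagrangian, and the dual function by
\begin{gather*}
\Phi(T)\triangleq F(\tau(T))+\sum_a\pi(t_a),\\
\SL(T,y)\triangleq F(y)+\sum_a\Big[\pi(t_a)+(w(t_a)-1)\big(y_a^2-\tau(t_a)^2\big)\Big],\qquad g(T)\triangleq\min_{y\in\SY}\SL(T,y).
\end{gather*}
Write $\beta(T,\hat T)\triangleq\sum_a\beta(t_a,\hat t_a)$ and $W\triangleq{\rm diag}(w(t_a))$.

In the variable $y=W^{-1/2}(\mu-\bc)$, the objective of the centered QP is
\begin{equation}\label{eq:QPy}
F(y)+y^\top(W-I)y,
\end{equation}
which differs from $\SL(T,y)$ by a constant. One iteration thus finds the minimizer $y$ of $\SL(T,\cdot)$ on $\SY$ and returns $T'=W^{1/2}y$.

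\begin{proposition}\label{prop:ascent}
Assume that \ref{A3} holds and $\SY\ne\emptyset$. Let $T\in\RR^{mN}$, let $y$ and $T'$ be as above, and define $W'\triangleq{\rm diag}(w(t'_a))$ and $e\triangleq(W'-W)y$. Then $\|\tau(T')-y\|\le\|e\|$, and
\begin{equation}\label{eq:ascent}
g(T')-g(T)\ge e^\top\big[W'^{-1}-(H+W')^{-1}\big]e+\beta(T,T')\ge0.
\end{equation}
Furthermore, for all $\hat T$ with $\tau(\hat T)\in\SY$,
\begin{equation}\label{eq:gap}
\Phi(\hat T)-g(T)\ge\|\tau(\hat T)-y\|_{H+W}^2+\beta(T,\hat T),
\end{equation}
with equality if there are no state constraints.
\end{proposition}

\begin{proof}
The function $\SL(T,\cdot)$ is quadratic with Hessian $2(H+W)$, and optimality gives $\nabla_y\SL(T,y)^\top(\tilde y-y)\ge0$ for all $\tilde y\in\SY$, with equality if $\SY=\RR^{mN}$. Since $\SL(T,\tau(\hat T))=\Phi(\hat T)-\beta(T,\hat T)$, this proves \eqref{eq:gap}.

Let $w_a$ and $w'_a$ be the diagonal entries of $W$ and $W'$. The update rule gives
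\begin{equation}\label{eq:key}
\tau(t'_a)=\sqrt{w_a/w'_a}\;y_a.
\end{equation}
Since $w_a,w'_a\ge1$, it follows that $|\tau(t'_a)-y_a|\le|e_a|$. The definitions and \eqref{eq:key} also give
\[
\SL(T',y)-\SL(T,y)=\beta(T,T')+\sum_a(w'_a-w_a)\big(y_a^2-\tau(t'_a)^2\big)=\beta(T,T')+e^\top W'^{-1}e.
\]
Finally, $\nabla_y\SL(T',y)=\nabla_y\SL(T,y)+2e$, so that, for all $\tilde y\in\SY$,
\[
\SL(T',\tilde y)\ge\SL(T',y)+2e^\top(\tilde y-y)+\|\tilde y-y\|^2_{H+W'}\ge\SL(T',y)-e^\top(H+W')^{-1}e.
\]
The last two displays and $\SL(T,y)=g(T)$ prove \eqref{eq:ascent}.
\end{proof}

The dual function is thus monotone along every run of the iteration. This fact takes the place of the assumed descent of the rollout cost.

\subsection{Null-Controllable Region}

Let $\SC$ be the set of states from which some control sequence drives \eqref{eq:satplant} asymptotically to zero. Let $V_\ell(\xi)\triangleq\inf_T\Phi(T)$ be the optimal value at the anchor $\xi$ without state constraints.

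\begin{lemma}\label{lem:null}
Assume that \ref{A3} holds. Then $\SC$ is open and convex, and the following statements hold:
\begin{enumerate}[label=({\it\roman*})]
\item\label{n1} There exist a closed ball $\Bf\subseteq\SC$ about the origin and $C_{\rm f}>0$ such that, from every $\xi\in\Bf$, the feedback $\sigma(u)=Kx$ is realizable and has cost $\Phi\le C_{\rm f}\|\xi\|^2$ over every horizon.
\item\label{n2} For every compact $\SK\subset\SC$, there exist $L,\bar t,\vartheta>0$ such that, for all $\ell\ge2$ and $\xi\in\SK$, some $\hat T$ satisfies $\Phi(\hat T)\le L$ and
\begin{equation}\label{eq:slater}
\tau(\hat t_a)^2\le\tau(\bar t)^2-\vartheta\quad\mbox{for all }a.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \ref{A3}, there is $\delta_0>0$ such that $[-2\delta_0,2\delta_0]$ lies in the interior of the range of each $\sigma_s$, and $\sigma_s^{-1}$ is single-valued and $2$-Lipschitz on it. Choose $\Bf$ so that $\|K\Acl^j\xi\|\le\delta_0$ for all $\xi\in\Bf$ and $j\ge0$. Then \ref{n1} follows from the exponential decay of $\Acl^j$ and Lemma~\ref{lem:scalar}\ref{s3}.

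The set $\SC$ is convex because the range of $\sigma$ is a product of intervals. If $\xi\in\SC$, then finitely many delivered inputs steer $\xi$ into the interior of $\Bf$. They still do so after multiplication by a factor slightly below one, which places them in the interior of the range of $\sigma$. The same inputs work on a neighborhood of $\xi$, so $\SC$ is open. Following them by the feedback in \ref{n1} gives, on that neighborhood, a bound on $\Phi$ for all horizons, with delivered inputs in a fixed compact subset of the interior of the range. Such inputs satisfy \eqref{eq:slater} for large $\bar t$ and small $\vartheta$. A finite cover of $\SK$ proves \ref{n2}.
\end{proof}

\subsection{Global Convergence and Exactness of the Iteration}

\begin{theorem}\label{thm:global}
Consider \eqref{eq:satplant}, and assume that \ref{A1}--\ref{A3} hold. Let $\ell\ge2$, $\xi\in\RR^n$, and $U_1\in\RR^{mN}$ be arbitrary, and let $U_{i+1}\triangleq\SM(\xi,U_i)$. Then the following statements hold:
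\begin{enumerate}[label=({\it\roman*})]
\item\label{g1} Suppose that some sequence of delivered inputs in the interior of the range of $\sigma$ satisfies the state constraints. Then every QP is feasible, $\Phi$ attains its minimum subject to these constraints, all minimizers deliver the same input sequence $v_\star$, and $\sigma(U_i)\to v_\star$. If all channels are hard, then $v_\star$ is the unique global minimizer of $J(\xi,\cdot)$ subject to the state constraints.
\item\label{g2} Suppose that there are no state constraints. Then $\SM(\xi,\cdot)$ has exactly one fixed point $U_\star$, which satisfies $\sigma(U_\star)=v_\star$, and there exist $C>0$ and $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:rate}
\|U_i-U_\star\|\le C\min\big\{\gamma^i,\ \|U_i-U_{i-1}\|\big\},\qquad i\ge2.
\end{equation}
\item\label{g3} In \ref{g2}, let $\SK\subset\SC$ be compact and let $\bar U>0$. Then the same $C$ and $\gamma$ serve for all $\ell\ge2$, $\xi\in\SK$, and $\|U_1\|\le\bar U$. In addition, $\|U_\star\|^2\le C_\SK V_\ell(\xi)$ for all $\xi\in\SK$, where $C_\SK$ is independent of $\ell$ and $\bar U$.
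\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_i\triangleq U_i-\bc$, let $W_i$, $y_i$, and $e_i$ be the corresponding quantities in Proposition~\ref{prop:ascent}, and define $E_i\triangleq\|e_i\|^2+\beta(T_i,T_{i+1})$.

\emph{Proof of \ref{g1}.} The hypothesis provides $\hat T$ that satisfies $\tau(\hat T)\in\SY$ and \eqref{eq:slater} for some $\bar t$ and $\vartheta$. In particular, every QP is feasible. Let $\Gamma\triangleq\Phi(\hat T)-g(T_1)$. By \eqref{eq:ascent} and \eqref{eq:gap},
\begin{equation}\label{eq:apriori}
\|\tau(\hat T)-y_i\|^2+\beta(T_i,\hat T)\le\Phi(\hat T)-g(T_i)\le\Gamma.
\end{equation}
Lemma~\ref{lem:scalar}\ref{s1} then gives
\begin{equation}\label{eq:wbar}
W_i\preceq\bar wI,\qquad\bar w\triangleq4+\max_sw_s(\bar t)+\Gamma/\vartheta.
\end{equation}
Hence \eqref{eq:h} and \eqref{eq:ascent} imply
\begin{equation}\label{eq:progress}
g(T_{i+1})-g(T_i)\ge\alpha E_i,\qquad\alpha\triangleq\frac{h}{\bar w(\bar w+h)}\in(0,1),
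\end{equation}
and so $\sum_iE_i\le\Gamma/\alpha$.

The sequences $y_i$ and $T_{i+1}=W_i^{1/2}y_i$ are bounded. Let $(T,T',y)$ be a limit point of $(T_i,T_{i+1},y_i)$. Since $E_i\to0$, we have $\tau(T')=y\in\SY$ and $\beta(T,T')=0$. The monotone sequence $g(T_i)=\SL(T_i,y_i)$ therefore converges to $\SL(T,\tau(T'))=\Phi(T')$. By \eqref{eq:gap}, this limit is the constrained minimum $\Phi_\star$. Define $\Delta_i\triangleq\Phi_\star-g(T_i)\in[0,\Gamma]$. For every minimizer $T''$, \eqref{eq:gap} gives $\|\tau(T'')-y_i\|^2\le\Delta_i\to0$. Thus all minimizers deliver the same sequence $v_\star$, and $\sigma(U_i)\to v_\star$ because $\|\tau(T_{i+1})-y_i\|\le\|e_i\|$.

If all channels are hard, then $J(\xi,U)=\Phi(U-\bc)+\|U\|^2-\|\sigma(U)\|^2$. For feasible $U$ this is at least $\Phi_\star$, with equality if and only if $U=\sigma(U)=v_\star$.

\emph{Proof of \ref{g2}.} The hypothesis of \ref{g1} now holds trivially. Equality in \eqref{eq:gap}, with $T_{i+1}$ as the comparison point, gives the error bound
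\begin{equation}\label{eq:eb}
\Delta_i\le\kappa E_i
\end{equation}
with $\kappa=\|H\|+\bar w$. By \eqref{eq:progress}, $\Delta_{i+1}\le\gamma^2\Delta_i$, where $\gamma\triangleq\sqrt{1-\alpha/\kappa}$.

Since $(H+W_i)y_i=b$ for all $i$, we have $y_i-y_{i+1}=(H+W_{i+1})^{-1}e_i$. Therefore
\[
\|T_{i+2}-T_{i+1}\|\le\big\|W_{i+1}^{1/2}(H+W_{i+1})^{-1}e_i\big\|+\big\|(W_{i+1}^{1/2}-W_i^{1/2})y_i\big\|\le2\|e_i\|\le2\sqrt{\Delta_i/\alpha}.
\]
Thus $T_i$ converges to some $T_\star$, which is a fixed point by continuity, and
\[
\|T_{i+1}-T_\star\|\le\frac{2}{1-\gamma}\sqrt{\Delta_i/\alpha}.
\]
Each entry of $y_i$ is no larger in magnitude than the corresponding entry of $T_{i+1}$, so Lemma~\ref{lem:scalar}\ref{s2} gives $E_i\le8\bar w^3\|T_{i+1}-T_i\|^2$. Together with \eqref{eq:eb} and $\Delta_i\le\gamma^{2(i-1)}\Gamma$, this proves \eqref{eq:rate}. The constants depend only on $h$ and on upper bounds for $\Gamma$, $\bar w$, and $\kappa$.

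At any fixed point $T$, we have $y=\tau(T)$ and so $g(T)=\Phi(T)$. By \eqref{eq:gap}, $T$ minimizes $\Phi$, and thus $y=v_\star-\bc$. This determines $Wy=b-Hy$. Since $t_a^2=(Wy)_ay_a$ and $t_a$ has the sign of $y_a$, the fixed point is unique.

\emph{Proof of \ref{g3}.} In this part, constants depend on $\SK$ and $\bar U$ but not on $\ell$, $\xi$, $U_1$, or $i$. Take $\hat T$ from Lemma~\ref{lem:null}\ref{n2}. Since $F\ge0$, Lemma~\ref{lem:scalar}\ref{s3} gives $g(T_1)\ge-C\|U_1\|^2$. Hence $\Gamma$, $\bar w$, and $1/\alpha$ are uniformly bounded. The norm of $H$ can grow exponentially with $\ell$, so we must prove \eqref{eq:eb} with a different $\kappa$. We do so by correcting the comparison point $T_{i+1}$ with feedback at the stages where the actuator has room.

Since $\|\bc+\tau(\hat T)\|^2\le\Phi(\hat T)\le L$, it follows from \eqref{eq:apriori} and $\|e_i\|^2\le\Gamma/\alpha$ that
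\[
\|\sigma(U_{i+1})\|\le\sqrt L+\sqrt\Gamma+\sqrt{\Gamma/\alpha}.
\]
Let $\delta_0$ be as in the proof of Lemma~\ref{lem:null}, and call stage $j$ \emph{free} if $\|\sigma(U_{i+1})_{[j]}\|\le\delta_0$. The number of stages that are not free is at most a constant $N_0$. Let $r\triangleq\tau(T_{i+1})-y_i$, so that $\|r\|\le\|e_i\|$, and define $\chi_1\triangleq0$ and
\[
\chi_{j+1}\triangleq A_0\chi_j+B_0(r_{[j]}+\nu_{[j]}),\qquad
\nu_{[j]}\triangleq\begin{cases}K\chi_j,&\mbox{$j$ is free},\\0,&\mbox{otherwise}.\end{cases}
\]
In the norm induced by $\|\cdot\|_{\bar P}$, the matrix $\Acl$ is bounded by some $\lambda_0\in(0,1)$ and $A_0$ by some $a_0\ge1$. Any $p$-step transition matrix of this system is therefore bounded by $(a_0/\lambda_0)^{N_0}\lambda_0^p$. Young's convolution inequality gives
\begin{equation}\label{eq:corr}
\|\chi\|+\|\nu\|\le C_3\|e_i\|
\end{equation}
for a constant $C_3>0$.

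If $C_3\|e_i\|>\delta_0$, then $\Delta_i\le\Gamma\le\Gamma C_3^2E_i/\delta_0^2$, as required. Otherwise, there is $\tilde T$ with $\tau(\tilde T)=\tau(T_{i+1})+\nu$ and $\|\tilde T-T_{i+1}\|\le2\|\nu\|$, which differs from $T_{i+1}$ only at free stages. At those stages $w(\tilde t_a)\le4$, so $w(\tilde t_a)\le\bar w$ for all $a$. Equality in \eqref{eq:gap} gives
\[
\Delta_i\le\|r+\nu\|_H^2+\|r+\nu\|_{W_i}^2+\beta(T_i,\tilde T).
\]
The first term is the state cost of $\chi$. By \eqref{eq:corr}, the first two terms are at most $C\|e_i\|^2$. For the third, let $t$, $t'$, $\tilde t$, and $y$ be the $a$th entries of $T_i$, $T_{i+1}$, $\tilde T$, and $y_i$. The definition of $\beta$ gives
\[
\beta(t,\tilde t)=\beta(t,t')+\beta(t',\tilde t)+(w(t')-w(t))\big(2\tau(t')\nu_a+\nu_a^2\big).
\]
By Lemma~\ref{lem:scalar}\ref{s2}, $\beta(t',\tilde t)\le16\bar w^{3/2}\nu_a^2$. Since $|\tau(t')|\le\sqrt{\bar w}\,|y|$, the last term is at most $2\sqrt{\bar w}\,|(e_i)_a||\nu_a|+\bar w\nu_a^2$. Summing over $a$ yields $\beta(T_i,\tilde T)\le\beta(T_i,T_{i+1})+C\|e_i\|^2$. This proves \eqref{eq:eb} with a uniform $\kappa\ge1$, and hence the uniform version of \eqref{eq:rate}.

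Finally, start the iteration at $U_\star$. Then $g(T_1)=V_\ell(\xi)\ge0$, so $\Gamma\le L$, and \eqref{eq:wbar} bounds the weights at $U_\star$ in terms of $\SK$ alone. Each entry $u$ of $U_\star$ thus satisfies $|u|\le C|\sigma_s(u)|$. Indeed, in an odd channel $|u|\le\sqrt{\bar w}\,|\sigma_s(u)|$, and in a hard channel either $u=\sigma_s(u)$, or $u$ is bounded and $\sigma_s(u)$ is one of the two nonzero limits. The last claim follows from $\|\sigma(U_\star)\|^2\le V_\ell(\xi)$.
\end{proof}

\begin{remark}
By \eqref{eq:rate}, the stopping test certifies the distance to the fixed point, and under \ref{g3} it is met after $O(\log(1/\varepsilon))$ iterations uniformly in $\ell$. The commands $U_\star$ may exceed the saturation limits, and so they need not be stationary for $J$. For hard saturation, statement \ref{g1} shows that the inputs they deliver are nevertheless exactly optimal, however large the state.
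\end{remark}

\subsection{Semiglobal Stability under Early Termination}

\begin{theorem}\label{thm:semiglobal}
Consider \eqref{eq:satplant} controlled by iSCD-MPC, with the centered QP if $c\ne0$. Assume that \ref{A1} and \ref{A3} hold and that there are no state constraints. Let $\SZ$ be a compact set of initial conditions $z_0$ such that $f(x_0,u_0)\in\SC$ and $u_0$ lies within the limits of every channel with $c_s\ne0$. Then there exist $\bar\ell$, $\bar\rho$, $\bar\varepsilon>0$, $C>0$, and $\lambda\in(0,1)$ such that \eqref{eq:exp} holds for all $z_0\in\SZ$ and all $\ell\ge\bar\ell$, provided that, at each step,
\begin{equation}\label{eq:stop}
\rho_k\ge\bar\rho\qquad\mbox{or}\qquad\|U_{k|\rho_k}-U_{k|\rho_k-1}\|\le\bar\varepsilon.
\end{equation}
In particular, \eqref{eq:exp} holds under the standard stopping rule with $\rho\ge\bar\rho$ and $\varepsilon\le\bar\varepsilon$.
\end{theorem}

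\begin{proof}
All constants in this proof are independent of $\ell$.

\emph{Step 1: the value function.} By Lemma~\ref{lem:null}, there is $L>0$ such that $V_\ell\le L$ on $f(\SZ)$ for all $\ell$. Since $Q\succ0$, there is $j_1$ such that, if $\ell>j_1$, every trajectory with $\Phi\le L$ visits $\Bf$ at some stage $j\le j_1$. Let $\SK$ be the set of $\xi$ with $\|\xi\|_Q^2\le L$ that the linear plant can steer into $\Bf$ in fewer than $j_1$ steps, using inputs of norm at most $\sqrt L$ in the closure of the range of $\sigma$. Then $\SK$ is compact and contains $\{V_\ell\le L\}$ for all $\ell>j_1$. Also $\SK\subset\SC$, because these inputs can be approximated by delivered inputs and the open set $\SC$ contains $\Bf$.

For fixed $T$, the value $g(T)$ is convex in $\xi$, since it is a partial minimum of a jointly convex quadratic. The proof of Theorem~\ref{thm:global} shows that $V_\ell=\max_Tg(T)$, so $V_\ell$ is convex. A pointwise bounded family of convex functions on an open convex set is equi-Lipschitz on compact subsets \cite[Thm.~10.6]{rockafellar}. The functions $V_\ell$ thus have a common Lipschitz constant on a compact neighborhood of $\SK$ in $\SC$. Moreover, Lemma~\ref{lem:null}\ref{n1} gives $\theta\in(0,1)$ such that
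\begin{equation}\label{eq:sandwich}
\theta V_\ell(\xi)\le\|\xi\|_Q^2\quad\mbox{whenever }V_\ell(\xi)\le L.
\end{equation}

Let $V_\ell(\xi)\le L$, and let $\hat x_j$ be the rollout of the fixed point $U_\star$, which attains $V_\ell(\xi)$. Some $j\in\{2,\ldots,N\}$ satisfies $\|\hat x_j\|_Q^2\le L/(N-1)$, and so $\hat x_j\in\Bf$ if $\ell$ is large. Starting from $\hat x_2$, follow this rollout to $\hat x_j$ and then use the feedback of Lemma~\ref{lem:null}\ref{n1}. This gives
\[
V_\ell(\hat x_2)\le V_\ell(\xi)-\|\xi\|_Q^2+C/\ell.
\]
Hence there is $C_4>0$ such that, for all sufficiently small $\zeta\in(0,1]$ and all $\ell\ge1/\zeta$,
\begin{equation}\label{eq:Vdec}
V_\ell(f(\xi,u))\le(1-\theta)V_\ell(\xi)+C_4\zeta\quad\mbox{if }V_\ell(\xi)\le L\mbox{ and }\|u-(U_\star)_{[1]}\|\le\zeta.
\end{equation}

Let $M$ and $\eta$ be given by Lemma~\ref{lem:riccati}. Choose $r_0>0$ such that every $u$ with $\|u\|\le r_0$ saturates no hard channel and makes $(A_0,B_0D(u))$ $\eta$-close. Fix $\zeta$ so small that \eqref{eq:Vdec} holds and
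\begin{equation}\label{eq:zeta}
C_4\zeta\le\theta L,\qquad \zeta+\sqrt{2C_\SK C_4\zeta/\theta}\le r_0,
\end{equation}
and fix $\bar\ell>\max\{M,j_1,1/\zeta\}$.

\emph{Step 2: accuracy at termination.} Suppose that
\begin{equation}\label{eq:ind}
V_\ell(x_{k+1})\le L,\quad\mbox{and either }k=0\mbox{ or }\|U_{k-1|\rho_{k-1}}\|\le\sqrt{C_\SK L}+1.
\end{equation}
The last block of $U_{k|1}$ comes from an open-loop rollout and may be large, so we first bound $U_{k|2}$. Evaluate the objective \eqref{eq:QPy} of the first QP at
\[
y_{[j]}=K\Acl^{j-1}x_{k+1}-c\quad(j<N),\qquad y_{[N]}=0.
\]
The value $F(y)$ is bounded, and the last block does not contribute to $y^\top(W-I)y$. The remaining blocks of $U_{k|1}$ have bounded entries and hence bounded weights. Over these blocks, $\sum_a(w_a-1)\bc_a^2$ is zero if $k=0$, and it is bounded by Lemma~\ref{lem:scalar}\ref{s3} if $k\ge1$. The optimal value of the first QP is therefore bounded.

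Now let $y$ be the minimizer of that QP. The entries of $U_{k|2}$ are $(\bc_a+y_a)+(\sqrt{w_a}-1)y_a$. Since $(\sqrt{w_a}-1)^2\le w_a-1$ and $F(y)\ge\|\bc+y\|^2$, it follows that $\|U_{k|2}\|^2$ is at most twice the optimal value. Thus $\|U_{k|2}\|\le\bar U-1$ for a constant $\bar U$.

Take $\bar\rho\ge4$ and $\bar\varepsilon\le1$. If $\rho_k\ge3$, apply Theorem~\ref{thm:global}\ref{g3} to the iteration started at $U_{k|2}$. If $\rho_k=2$, then \eqref{eq:stop} gives $\|U_{k|1}\|\le\bar U$, and we apply it to the iteration started at $U_{k|1}$. For $\bar\rho$ large and $\bar\varepsilon$ small, either alternative in \eqref{eq:stop} then yields
\begin{equation}\label{eq:acc}
\|U_{k|i}-U_{k,\star}\|\le\zeta,\qquad i\in\{\rho_k-1,\rho_k\},
\end{equation}
where $U_{k,\star}$ is the fixed point at the anchor $x_{k+1}$.

\emph{Step 3: approach to the origin.} Condition \eqref{eq:ind} holds at $k=0$. If it holds at step $k$, then \eqref{eq:Vdec}, \eqref{eq:zeta}, \eqref{eq:acc}, and $\|U_{k,\star}\|^2\le C_\SK L$ show that it holds at step $k+1$. Hence \eqref{eq:acc} holds at every step, $z_k$ is uniformly bounded, and
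\[
V_\ell(x_{k+1})\le(1-\theta)^kV_\ell(x_1)+C_4\zeta/\theta.
\]
There is thus a constant $k_0$ such that
\begin{equation}\label{eq:near}
V_\ell(x_{k+1})\le2C_4\zeta/\theta
\end{equation}
for all $k\ge k_0$. If $V_\ell(x_1)\le C_4\zeta/\theta$, then \eqref{eq:near} holds for all $k\ge0$.

\emph{Step 4: exponential decay.} When \eqref{eq:near} holds, Theorem~\ref{thm:global}\ref{g3}, \eqref{eq:zeta}, and \eqref{eq:acc} show that the last two iterates have norm at most $r_0$. The last QP is then \eqref{eq:QP} with $\eta$-close pairs at all stages, and $x_{k+2}=A_0x_{k+1}+B_0D(u_{k+1})u_{k+1}$ also involves an $\eta$-close pair. Case ({\it a}) of Lemma~\ref{lem:riccati} gives
\begin{equation}\label{eq:final}
\|x_{k+2}\|_S\le\lambda\|x_{k+1}\|_S,\qquad\|U_{k|\rho_k}\|^2\le C_0\|x_{k+1}\|^2.
\end{equation}
If $V_\ell(x_1)\le C_4\zeta/\theta$, then \eqref{eq:exp} follows from \eqref{eq:final} and $\|x_1\|\le C\|z_0\|$. Otherwise, \eqref{eq:sandwich} bounds $\|z_0\|$ below by a positive constant, and \eqref{eq:exp} follows from the boundedness of $z_k$ and from \eqref{eq:final} for $k\ge k_0$.
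\end{proof}

\subsection{Nonlinear Perturbations}

Theorems~\ref{thm:local} and \ref{thm:semiglobal} combine to give a nonlocal result for coefficients that also depend on the state.

\begin{corollary}\label{cor:perturb}
In Theorem~\ref{thm:semiglobal}, let $c=0$, and fix $\ell\ge\bar\ell$, $\rho\ge\bar\rho$, and $\varepsilon\le\bar\varepsilon$. There is $\eta_1>0$ such that, for every plant \eqref{eq:plant} with
\[
\sup_{x,u}\big\|[A(x,u)-A_0\ \ B(x,u)-B_0D(u)]\big\|\le\eta_1,
\]
unconstrained iSCD-MPC with the same $Q$, $R$, $P$, and $K$ and the standard stopping rule makes the origin locally exponentially stable, and $z_k\to0$ exponentially for all $z_0\in\SZ$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:local} uses only that the coefficients are $\eta$-close on a ball. For small $\eta_1$, one ball serves for all perturbed plants. That proof gives local exponential stability, as well as $\delta'>0$ such that exponential convergence follows once $\|x_{k+1}\|+\|U_{k|1}\|<\delta'$ at some step. By \eqref{eq:exp} and \eqref{eq:final}, there is a step $k_1$ at which this sum is at most $\delta'/2$ for every unperturbed run from $\SZ$ that satisfies \eqref{eq:stop}.

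Suppose that there are perturbed runs from $\SZ$, with $\eta_1\to0$, for which the sum is at least $\delta'$ at step $k_1$. Pass to a subsequence along which $z_0$ converges and the counts $\rho_k$, $k<k_1$, are constant. The unconstrained minimizer of \eqref{eq:QP} is continuous in the anchor and the coefficients, and $D$ is continuous. The runs therefore converge, up to step $k_1$, to an unperturbed run that satisfies \eqref{eq:stop}. This is a contradiction.
\end{proof}

In particular, for given $\SZ$, $\ell$, $\rho$, and $\varepsilon$, the uncentered algorithm tolerates a sufficiently small asymmetry of hard limits.

\subsection{Chains of Integrators under Output Feedback}

\begin{corollary}\label{cor:chain}
If all eigenvalues of $A_0$ lie in the closed unit disk, then Theorem~\ref{thm:semiglobal} holds with $\SC=\RR^n$. In particular, consider a single-input, single-output plant whose transfer function from $\sigma(u)$ to the output is $p(\mathbf q)/(\mathbf q-1)^n$, where $\deg p<n$, $p(1)\ne0$, and $\sigma$ is as in \ref{A3}. Apply iSCD-MPC to its observable canonical form, with any $Q,R,P\succ0$.
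\begin{enumerate}[label=({\it\roman*})]
\item If the saturation is symmetric, then \eqref{eq:exp} holds on any given bounded set of initial conditions for all sufficiently large $\ell$ and $\rho$ and all sufficiently small $\varepsilon$.
\item For asymmetric hard limits, the same is true with the centered QP and $u_0$ within the limits.
\end{enumerate}
\end{corollary}

\begin{proof}
A stabilizable discrete-time linear system with no eigenvalue outside the closed unit disk can be driven asymptotically to zero from every state by inputs in any prescribed neighborhood of zero \cite{yang}. Thus $\SC=\RR^n$. Since $p(1)\ne0$, the observable canonical form is controllable and $B_0\ne0$. Since $R$ is a scalar, \ref{A1} and \ref{A3} hold.
\end{proof}

The state of the observable canonical form is a linear function of the last $n$ outputs and delivered inputs \cite{kb,kamaldar}. Corollary~\ref{cor:chain} therefore applies to the output-feedback controller considered in the conjecture.

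\section{Examples}\label{sec:examples}

The three examples are analytical. In each, $P=2\bar P$, $u_0=0$, and the QPs have no inequality constraints.

\begin{example}\label{ex:tanh}
{\it Failure of the feasibility hypothesis.}
Let $f(x,u)=2x+\tanh u$, with $A=2$, $B(u)=(\tanh u)/u$, $Q=R=1$, and $\rho=2$. This plant satisfies the standing assumptions of \cite{kamaldar}. Let $x_0>0$. The first QP has $(A_j,B_j)=(2,1)$, and its Riccati iterates satisfy $S_j\ge1$. Hence $\xi_j>0$ and $\mu_j=-2S_{j+1}\xi_j/(1+S_{j+1})\le-\xi_j$. The rollout of the returned sequence satisfies
\[
\hat x_\ell=\xi_\ell+\sum_{j=1}^N2^{N-j}\big(|\mu_j|-\tanh|\mu_j|\big)\ge2^{\ell-2}\big(2x_0-\tanh(2x_0)\big).
\]
The case $x_0<0$ is symmetric. The hypothesis of \cite[Thm.~3]{kamaldar} that $\hat x_\ell$ lies in a fixed bounded terminal set thus forces $|x_0|=O(2^{-\ell/3})$. Theorem~\ref{thm:local} gives exponential stability of the same controller on an interval that is independent of $\ell$. \exmark
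\end{example}

\begin{example}\label{ex:stab}
{\it Stabilizability does not give horizon independence.}
Let $\phi\colon\RR\to[1/2,2]$ be smooth, equal to $1/2$ on $[-1,1]$, and equal to $2$ outside $[-2,2]$. Let $\rho=2$ and
\[
A(x,u)=\begin{bmatrix}2&0&0&0\\0&\phi(x_{(1)})&0&0\\0&0&0&1\\0&0&0&0\end{bmatrix},\qquad
B(x,u)=\begin{bmatrix}1\\ \sin x_{(3)}\\0\\0\end{bmatrix}.
\]
The pair $(A_0,B_0)$ is stabilizable. For $x_0=(\delta,\delta,0,\delta)$ with $0<\delta\le1/2$, the anchor is $(2\delta,\delta/2,\delta,0)$. In the first QP, the second component of $\xi_\ell$ is
\[
\big(\delta/4+\mu_1\sin\delta\big)\prod_{j=2}^N\phi(2^j\delta),
\]
and the product tends to infinity with $\ell$. The choice $\mu_1=-\delta/(4\sin\delta)$, followed by a suitable $\mu_2$, gives $\xi_3=0$. The optimal cost is therefore bounded in $\ell$, and so $u_1\to-\delta/(4\sin\delta)<-1/4$ as $\ell\to\infty$. Since $\delta$ is arbitrarily small, \eqref{eq:exp} holds uniformly in $\ell$ on no neighborhood of the origin. \exmark
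\end{example}

\begin{example}\label{ex:cycle}
{\it Nonconvergence of the uncentered iteration.}
Let $A_0=B_0=I_3$, $\ell=2$, and $R=\delta I_3$, and give each channel the hard limits $[-7,\delta]$, where $\delta>0$. We use the matrix and vector of the active-set example in \cite{curtis}, in the form
\[
P=\begin{bmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{bmatrix}\succ0,\qquad x_0=\xi=\begin{bmatrix}3\\-1\\1\end{bmatrix},\qquad P\xi=\begin{bmatrix}2\\1\\-3\end{bmatrix}.
\]
The choice $Q=\frac14P(R+\frac12P)^{-1}P$ gives $P=2\bar P$. Consider \eqref{eq:QP} with the uncentered coefficient $B_1={\rm diag}(\sigma(u_a)/u_a)$ of \cite{kamaldar}, where $u_a$ are the entries of $U\in\RR^3$. With $v\triangleq B_1\mu$ and $q\triangleq-P(\xi+v)$, the optimality condition is $\delta\mu=B_1q$, that is,
\[
\mu_a=q_a/u_a,\ \ v_a=\delta q_a/u_a^2\quad\mbox{if }u_a>\delta,\qquad\quad \mu_a=v_a,\ \ q_a=\delta v_a\quad\mbox{if }-7\le u_a\le0.
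\]
At $\delta=0$, this linear system is nonsingular because $P\succ0$. Hence, as $\delta\to0$, $\SM(\xi,\cdot)$ converges to a map $\SM_0$, locally uniformly on the set of $U$ whose entries are nonzero and exceed $-7$. Solving the system gives
\[
\SM_0(U)=\begin{cases}
\big(\frac13,\ \frac{2}{3u_2},\ \frac23\big),&U\mbox{ has signs }(-,+,-),\\[2pt]
\big(-\frac2{u_1},\ -\frac1{u_2},\ \frac3{u_3}\big),&U\mbox{ has signs }(+,+,+),\\[2pt]
\big(-\frac{13}{11},\ \frac6{11},\ -\frac{2}{11u_3}\big),&U\mbox{ has signs }(-,-,+).
\end{cases}
\]
This map has the cycle
\[
U^\circ\triangleq\big(-\tfrac{13}{11},\tfrac6{11},-\tfrac4{99}\big)\ \mapsto\ \big(\tfrac13,\tfrac{11}9,\tfrac23\big)\ \mapsto\ \big(-6,-\tfrac9{11},\tfrac92\big)\ \mapsto\ U^\circ,
\]
and its third iterate is constant near $U^\circ$. Fix a small closed ball about $U^\circ$. For all small $\delta$, three iterations of $\SM(\xi,\cdot)$ map this ball into itself, passing near the other two points of the cycle. From the cold start $U=0$, the next four iterates tend to $(-3,1,-1)$, $(\frac13,\frac23,\frac23)$, $(-6,-\frac32,\frac92)$, and $U^\circ$ as $\delta\to0$. Thus, for all small $\delta$, neither $U_{0|i}$ nor $\sigma(U_{0|i})$ converges as $i\to\infty$. By Theorem~\ref{thm:global}, the centered iteration converges on the same data and delivers the global minimizer. \exmark
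\end{example}

\section{Conclusions}\label{sec:conclusions}

We proved stability of early-terminated iSCD-MPC without assuming feasibility or descent of the returned sequence. For general nonlinear plants the result is local, holds for every iteration count, and is uniform in the horizon under controllability. For the saturated linear plants in \ref{A3}, the iteration, centered if the limits are asymmetric, is a dual ascent method. This gives global convergence and, for hard limits, exact optimality of the delivered inputs. Without state constraints, it also gives stabilization of every compact subset of the null-controllable region with a horizon-independent iteration cap.

Two questions remain open. Example~\ref{ex:cycle} rules out a general convergence theorem for the uncentered iteration with asymmetric limits, but it does not decide whether that iteration semiglobally stabilizes single-input chains of integrators. We also do not know whether, for such chains, the iteration cap can be chosen independently of the set of initial conditions.

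\end{document}
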